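\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Loss Functions for Balanced Hyperrectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction interval with a prescribed coverage rate can be fitted by minimizing the pinball loss. We ask whether any loss does the same for a balanced hyperrectangle, which must have a prescribed overall coverage rate and identical marginal coverage rates. We allow every loss whose minimizers are certified by finitely many estimating equations, including convex losses with any finite number of parameters. No such loss works, and neither does any finite, adaptively chosen sequence of them. We then nearly determine the cost of approximation. For given non-conformity scores, $O(\log(1/\epsilon))$ fitted quantities suffice for an error of $\epsilon$, and order $\log(1/\epsilon)/\{\log\log(1/\epsilon)\}^2$ are necessary, whatever losses are used. The lower bounds hold with unlimited data, for any number $p\ge2$ of responses, and for densities close to the uniform.
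\end{abstract}

\section{Introduction}

We study prediction regions $R=I_1\times\cdots\times I_p$ for a response $Y=(Y_1,\ldots,Y_p)$, where $p\ge2$. Given $\alpha\in(0,1)$, the goal is a region with tight overall coverage that treats the responses equally:
\begin{equation}\label{eq:goal}
\mathbb{P}(Y\in R)=1-\alpha,\qquad \mathbb{P}(Y_1\notin I_1)=\cdots=\mathbb{P}(Y_p\notin I_p).
\end{equation}
The second requirement is called balance \citep{beran}. We call a region \emph{exact} if it meets both.

\citet{sampson} proposed two conformal methods for this goal. Each fits $2p$ means or quantiles, followed by one quantile of a rescaled maximum score. Their regions are asymptotically exact under the ICED assumption, which says that the errors of the responses have the same distribution up to scale. They left open at what level the initial quantiles should be fitted. \citet{fan} rescale by means and standard deviations instead. In all of these methods, the limiting region is computed from a fixed number of quantities, each of which minimizes an expected loss. This is attractive because each quantity can be fitted by ordinary regression. The prepivoting of \citet{beran} and the copula and rank methods of \citet{messoudi} and \citet{timans} need no assumption like ICED, but they use entire marginal distributions.

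This suggests a question. Is there an analogue of the pinball loss for \eqref{eq:goal}? If one loss is not enough, how many fits are needed? Either requirement alone is easy. Fitting $p$ quantiles at a common level gives balance, and fitting one quantile of a maximum score gives tight coverage.

We show that no finite sequence of fits always gives both. This remains true if the losses are multivariate or non-convex, if each depends on the earlier fits, and if the sides $I_j$ may be arbitrary measurable sets. For given non-conformity scores, we also show that bisection on the common marginal level uses nearly the smallest possible number of fitted quantities.

The question belongs to the theory of elicitation. The lower bounds of \citet{frongillo} and \citet{finocchiaro} show that a functional cannot be described by few estimating equations. They cannot exceed $p$ here, because \eqref{eq:goal} is itself a system of $p$ estimating equations. \citet{fissler} showed that the risk measure pair (VaR, CoVaR) solves two such equations but has no strictly consistent loss. \citet{jia} showed that the $n$th central moment, which also solves two equations, needs $n$ parameters in a single loss. Both of these functionals can still be computed by two successive scalar fits. We know of no earlier functional that solves finitely many estimating equations and resists every finite sequence of losses.

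The closest quantitative results are the logarithmic lower bounds for equitable cake cutting \citep{procaccia,branzei}. From them we borrow the idea of an adversary who retreats to smaller and smaller scales. Their queries return a single quantile or probability. One of our queries may return the minimizer of a loss in many parameters, so a different argument is needed.

Section~\ref{sec:model} defines the procedures under study. Section~\ref{sec:exact} treats exact balance and Section~\ref{sec:approx} treats approximate balance. Section~\ref{sec:conclusion} lists what remains open. The proofs are in the Appendix.

\section{Sequential Loss Minimization}\label{sec:model}

Let $\mathcal{P}$ be the set of densities on $\Omega=[0,1]^p$ that are bounded away from zero and infinity, and write $\ip{g}{f}=\int_\Omega gf$. For a product $R$ of measurable sets $I_j\subset[0,1]$, let $\eta_j=\mathbb{P}_f(Y_j\notin I_j)$ and
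\[
\err(R,f)=\max\Big\{|\mathbb{P}_f(Y\in R)-(1-\alpha)|,\ \max_{j,k}|\eta_j-\eta_k|\Big\}.
\]
With $\chi_j(y)=1\{y_j\in I_j\}$, define
\[
V(R)=\Big(\prod_{j}\chi_j-(1-\alpha),\ \chi_2-\chi_1,\ \ldots,\ \chi_p-\chi_1\Big).
\]
Then $R$ is exact for $f$ if and only if $\ip{V(R)}{f}=0$.

\begin{definition}\label{def:stage}
A \emph{stage of dimension $m\ge1$} is a loss $L(r,y)$, bounded and measurable in $y$ for each $r$ in an arbitrary set, with the following property. For every $f\in\mathcal{P}$ there are a report $r$ and bounded measurable functions $g_1,\ldots,g_m$ such that $\ip{g_l}{f}=0$ for all $l$, and $r$ minimizes the expected loss under every $f'\in\mathcal{P}$ with $\ip{g_l}{f'}=0$ for all $l$. We call $g_1,\ldots,g_m$ a \emph{certificate} at $f$.
\end{definition}

Every loss that is convex in $r\in\R^m$, bounded in $y$, and has minimizers is a stage of dimension $m$, as observed by \citet{finocchiaro}. Indeed, subdifferentiation commutes with expectation, so at a minimizer $r$ there is a measurable subgradient $g(y)\in\partial_rL(r,y)$ with mean zero. Its coordinates are bounded by finite differences of $L$, and it certifies $r$ whenever its mean is zero. Convexity is not required, however. Any loss whose minimizer is characterized by $m$ bounded estimating equations also qualifies.

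\begin{definition}
A \emph{sequential procedure} repeatedly chooses a stage, as a function of the reports received so far, and receives a minimizer of its expected loss under the unknown $f\in\mathcal{P}$. For every $f$ and every choice of minimizers, it must stop after finitely many stages and output a product set that is a function of the reports. It has \emph{dimension at most $d$} if the dimensions of its stages sum to at most $d$ in every run.
\end{definition}

\subsection{Remarks}

The definition describes the large-sample limit of a method. In this limit, conformal hyperrectangular regression fits $p$ means, then $p$ quantiles of absolute residuals, then one quantile of the maximum score. It has dimension $2p+1$, as do its quantile version and the method of \citet{fan}.

We have omitted covariates. This only strengthens the lower bounds, since a constant covariate is a special case. With covariates, each coordinate of a report is a regression function, and $d$ counts the functions that must be fitted. No continuity is required of the choice of stages or of the output. The choice of minimizers matters only when they are not unique.

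\section{Exact Balance}\label{sec:exact}

\begin{theorem}\label{thm:exact}
Let $p\ge2$ and $\alpha\in(0,1)$. For every sequential procedure and every $\rho>0$, there are a continuous density $f\in\mathcal{P}$ with $\|f-1\|_\infty<\rho$ and a run on $f$ whose output is not exact.
\end{theorem}

The uniform density satisfies ICED, so every procedure fails arbitrarily close to an ICED model. The theorem allows the procedure to move both ends of each interval, or to replace the intervals by other sets.

The source of the difficulty can be seen in $V$. For $u\in\R^p$, write
\[
u\cdot V(R)=u_1\Big\{\prod_j\chi_j-(1-\alpha)\Big\}+\sum_jb_j\chi_j,\qquad \sum_jb_j=0.
\]
For two product sets $R$ and $R'$,
\begin{equation}\label{eq:signs}
u\cdot V(R')-u\cdot V(R)=
\begin{cases}
(u_1+b_k)(\chi_k'-\chi_k)&\text{if }y_j\in I_j\cap I_j'\text{ for all }j\ne k,\\
b_k(\chi_k'-\chi_k)&\text{if }y_j\notin I_j\cup I_j'\text{ for all }j\ne k.
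\end{cases}
\end{equation}
Call $u$ \emph{$k$-opposing} if $b_k(u_1+b_k)<0$. These vectors form an open set, which is nonempty because we may take $u_1=2$ and $b_k=-1$. For such a $u$, moving the $k$th side raises $u\cdot V$ at some outcomes and lowers it at others. The certificates of a loss, in contrast, obey a pointwise monotonicity like that of the derivative of a convex function. Both lower bounds exploit this conflict.

\section{Approximate Balance}\label{sec:approx}

In this section $Y_1,\ldots,Y_p$ are given non-conformity scores, such as absolute residuals. A hyperrectangle then has the form $R_t=\prod_j[0,t_j]$, and we write $V(t)$ for $V(R_t)$.

Let $t(\beta)$ be the vector of marginal $(1-\beta)$-quantiles. The overall miscoverage of $R_{t(\beta)}$ is continuous and strictly increasing in $\beta$. Hence there is a unique $\tau(f)$ for which $R_{\tau(f)}$ is exact. By Theorem~\ref{thm:exact}, no loss that is bounded in $y$ has $\tau(f)$ as its unique minimizer for all $f\in\mathcal{P}$, since $V(\tau(f))$ would be a certificate for it. Nor can a sequential procedure compute the correct level $\beta$, since one more stage would then give $\tau(f)$. The level can be approximated by the standard bisection in Algorithm~\ref{alg:bisect}.

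\begin{algorithm}[ht]
\caption{Bisection on the Marginal Level}\label{alg:bisect}
\textbf{Input:} level $\alpha$ and number of rounds $m$\\
\textbf{Procedure:}
\begin{algorithmic}[1]
\State Set $\beta_-=0$ and $\beta_+=\alpha$
\For{$m$ rounds}
\State Set $\beta=(\beta_-+\beta_+)/2$ and fit $t=t(\beta)$ with $p$ pinball losses
\State Fit the mean of $1\{Y\notin R_t\}$ with squared error loss
\State If this mean exceeds $\alpha$, set $\beta_+=\beta$; otherwise set $\beta_-=\beta$
\EndFor
\end{algorithmic}
\textbf{Output:} the last fitted hyperrectangle $R_t$
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:bisect} has dimension $(p+1)m$. For every $f\in\mathcal{P}$, its output is balanced and has error at most $p\alpha2^{-m}$.
\end{theorem}

Our main result is that no choice of losses does much better.

\begin{theorem}\label{thm:lower}
Let $p\ge2$ and $\alpha\in(0,1)$. There is a constant $C=C(p,\alpha)$ with the following property. For every sequential procedure of dimension at most $d$, $d\ge1$, whose outputs have the form $R_t$, there are a density $1/2\le f\le2$ and a run on $f$ with
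\[
\err(R_t,f)\ge\exp\{-Cd\log^2(2d)\}.
\]
\end{theorem}

Thus, for small $\epsilon$, the least dimension $d(\epsilon)$ that guarantees an error of at most $\epsilon$ satisfies
\[
c(p,\alpha)\,\frac{\log(1/\epsilon)}{\{\log\log(1/\epsilon)\}^2}\ \le\ d(\epsilon)\ \le\ (p+1)\Big\lceil\log_2\frac{p\alpha}{\epsilon}\Big\rceil .
\]
The proof shows that, because of \eqref{eq:signs}, a loss can locate $\tau(f)$ at a scale $\Delta$ only if its certificates also measure the density at a distance of about $\Delta$ from a face. We construct one density at which this happens at many scales, and then count dimensions.

\section{Conclusion}\label{sec:conclusion}

Balance and tight overall coverage can each be obtained by minimizing a loss, but finitely many minimizations cannot always deliver both. A method of this kind therefore needs an assumption such as ICED, or a number of fits that grows with the required accuracy. Logarithmic growth is sufficient and nearly necessary.

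Three questions remain. The bounds on $d(\epsilon)$ differ by a factor $\{\log\log(1/\epsilon)\}^2$. We have not determined their dependence on $p$. Finally, Theorem~\ref{thm:lower} takes the scores as given, and for intervals with two free endpoints we have proved only the qualitative Theorem~\ref{thm:exact}.

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem[Beran(1988)]{beran} R.~Beran. Balanced simultaneous confidence sets. \emph{Journal of the American Statistical Association}, 83:679--686, 1988.
\bibitem[Br\^anzei and Nisan(2022)]{branzei} S.~Br\^anzei and N.~Nisan. The query complexity of cake cutting. \emph{NeurIPS}, 2022. arXiv:1705.02946.
\bibitem[Fan and Sesia(2025)]{fan} Y.~Fan and M.~Sesia. Interpretable multivariate conformal prediction with fast transductive standardization. arXiv:2512.15383, 2025.
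\bibitem[Finocchiaro et~al.(2021)]{finocchiaro} J.~Finocchiaro, R.~Frongillo, and B.~Waggoner. Unifying lower bounds on prediction dimension of consistent convex surrogates. arXiv:2102.08218, 2021.
\bibitem[Fissler and Hoga(2024)]{fissler} T.~Fissler and Y.~Hoga. Backtesting systemic risk forecasts using multi-objective elicitability. \emph{Journal of Business \& Economic Statistics}, 42, 2024. arXiv:2104.10673.
\bibitem[Frongillo and Kash(2021)]{frongillo} R.~Frongillo and I.~A. Kash. Elicitation complexity of statistical properties. \emph{Biometrika}, 108, 2021. arXiv:1506.07212.
\bibitem[Jia(2026)]{jia} J.~Jia. An unbounded gap between identification and identifiable elicitation: central moments. arXiv:2610.24009, 2026.
\bibitem[Messoudi et~al.(2021)]{messoudi} S.~Messoudi, S.~Destercke, and S.~Rousseau. Copula-based conformal prediction for multi-target regression. \emph{Pattern Recognition}, 120, 2021.
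\bibitem[Phelps(1993)]{phelps} R.~R. Phelps. \emph{Convex Functions, Monotone Operators and Differentiability}. Springer, second edition, 1993.
\bibitem[Procaccia and Wang(2017)]{procaccia} A.~D. Procaccia and J.~Wang. A lower bound for equitable cake cutting. \emph{ACM Conference on Economics and Computation}, 2017.
\bibitem[Sampson and Chan(2024)]{sampson} M.~Sampson and K.-S. Chan. Conformal multi-target hyperrectangles. arXiv:2406.04498, 2024.
\bibitem[Timans et~al.(2025)]{timans} A.~Timans, C.-N. Straehle, K.~Sakmann, C.~A. Naesseth, and E.~Nalisnick. Max-rank: efficient multiple testing for conformal prediction. \emph{AISTATS}, 2025. arXiv:2311.10900.
\end{thebibliography}

\section{Appendix}

Below, $E$ is either $C(\Omega)$ or the space of step functions on a finite cubic grid, with the supremum norm. Its cone of strictly positive functions is $E_+$. Minimizers and exactness do not change when $f$ is rescaled, so each $f\in E_+$ stands for the density $f/\int f$.

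Continuous linear functionals on $E$ are signed measures, placed at the cell centers in the grid case. We write $\|z\|$ for the total variation norm and $|z|(A)$ for the variation on $A$. A bounded function acts by integration. Its norm is at most its $L^1$ norm, with equality when $E=C(\Omega)$. For a space $Z$ of functionals, $Z^\perp\subset E$ is their common kernel.

The Bayes risk of a stage is $B(f)=\min_r\ip{L(r,\cdot)}{f}$. It is concave and positively homogeneous on $E_+$. If $Z$ contains a certificate at $f$, then $B$ is linear on $Z^\perp\cap E_+$.

The first lemma collects standard facts; see \citet[Chapters 1 and 3]{phelps}.

\begin{lemma}\label{lem:standard}
Let $F$ and $G$ be proper convex functions on a Banach space.
\begin{enumerate}
\item[(a)] If $F$ is lower semicontinuous, it is continuous on the interior of its domain. If the space is also separable, $F$ is G\^ateaux differentiable on a dense $G_\delta$ subset of that interior (Mazur).
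\item[(b)] If $G$ is continuous at a point where both functions are finite, then $\partial(F+G)=\partial F+\partial G$ (Moreau--Rockafellar).
\item[(c)] Let $F$ be lower semicontinuous, and let $v$ be a continuous linear functional with $F(x)\ge F(0)+v(x)-\epsilon$ for all $x$. For each $\lambda>0$ there are $x$ and $v'\in\partial F(x)$ with $\|x\|\le\lambda$ and $\|v'-v\|\le\epsilon/\lambda$ (Br{\o}ndsted--Rockafellar).
\end{enumerate}
\end{lemma}

The next lemma supplies the monotonicity mentioned in Section~\ref{sec:exact}.

\begin{lemma}\label{lem:positive}
Let $Z$ be a finite-dimensional space of functionals, and let $f\in Z^\perp$ with $f\ge1/2$. Suppose that on $Z^\perp\cap E_+$ the functions $\phi$ and $\phi'$ are linear and nonnegative, and $\phi'-\phi$ agrees with a functional $D$. Then
\[
D=z+\pi'-\pi,\qquad z\in Z,\quad \pi,\pi'\ge0,\quad \|\pi\|\le2\phi(f),\quad\|\pi'\|\le2\phi'(f).
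\]
\end{lemma}

\begin{proof}
The linear extensions of $\phi$ and $\phi'$ to $Z^\perp$ are nonnegative on its nonnegative elements, as is seen by adding a small multiple of $f$. By the M.~Riesz extension theorem, a positive functional on a subspace containing a strictly positive function has a positive extension to $E$. Let $\pi$ and $\pi'$ be such extensions. Then $D-\pi'+\pi$ vanishes on $Z^\perp$, so it belongs to $Z$. Finally, $\|\pi\|=\pi(1)\le2\pi(f)=2\phi(f)$, and likewise for $\pi'$.
\end{proof}

\subsection*{The proof of Theorem~\ref{thm:exact}}

Take $E=C(\Omega)$. Call a finite-dimensional space $N\subset L^\infty(\Omega)$ \emph{unsolved} if there is no product set $R$ with all components of $V(R)$ in $N$. A \emph{position} is a pair $(N,\mathcal{O})$, where $N$ is unsolved and $\mathcal{O}$ is a nonempty open convex subset of $N^\perp$ whose elements satisfy $f\ge1/2$.

\begin{lemma}\label{lem:stage}
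For every position $(N,\mathcal{O})$ and every stage, there are a position $(N',\mathcal{O}')$ with $\mathcal{O}'\subset\mathcal{O}$ and a report that is a minimizer for all $f\in\mathcal{O}'$.
\end{lemma}

\begin{proof}
For $f\in\mathcal{O}$, choose a report $r_f$ and a certificate as in Definition~\ref{def:stage}. Let $Z(f)$ be the span of $N$ and this certificate. The convex set $\K_f=\{f'\in\mathcal{O}:r_f\text{ is a minimizer for }f'\}$ contains a neighborhood of $f$ in $Z(f)^\perp$, a subspace of finite codimension. Hence its span is $N_f^\perp$ for some $N_f\subset Z(f)$, and it has nonempty interior in that span. If some $N_f$ is unsolved, we are done.

Suppose instead that each $f\in\mathcal{O}$ has a product set $R_f=\prod_jI_j(f)$ with the components of $V(R_f)$ in $N_f$. They lie in $Z(f)$ and vanish on $\K_f$. As $R_f$ is exact for $f$, each side has Lebesgue measure $0<|I_j(f)|<1$. We will contradict the assumption that $N$ is unsolved.

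\emph{Step 1: Uniform constants.} For each $k$, fix $u$ with $u_1=2$ and $b_k=-1$, and let $w_k(R)=u\cdot V(R)$. Each $f$ has an integer $M$ such that $\|z\|_\infty\le M\|z\|$ on $Z(f)$. Product sets form a separable space under the distance $\sum_j|I_j\triangle I_j'|$. By Lemma~\ref{lem:standard}(a) and Baire's theorem in $N^\perp$, there are a nonempty open $\mathcal{U}\subset\mathcal{O}$, a dense subset $\mathcal{A}$ of $\mathcal{U}$, and constants $M,\gamma>0$ such that, for all $f,f'\in\mathcal{A}$ and all $j,k$:
\begin{enumerate}
\item[(i)] $B$ is G\^ateaux differentiable along $N^\perp$ at $f$, and $\|z\|_\infty\le M\|z\|$ on $Z(f)$;
\item[(ii)] $\|w_k(R_f)-w_k(R_{f'})\|\le\theta:=1/(24M)$;
\item[(iii)] $|I_j(f)\cap I_j(f')|\ge\gamma$ and $|I_j(f)\cup I_j(f')|\le1-\gamma$.
\end{enumerate}
Fix $f_0\in\mathcal{A}$. The function $\phi(f)=\ip{L(r_{f_0},\cdot)}{f}-B(f)$ is continuous, convex and nonnegative on $E_+$, and $\phi(f_0)=0$. Fix $k$ and put $v=w_k(R_{f_0})$.

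\emph{Step 2: Tilting by $v$.} Let $h$ range over a sufficiently small closed ball about $0$ in $N^\perp$. We claim that $\phi(f_0+h)\to0$ implies $v(h)\to0$. Write $h=h^0+h^1$, with $h^0\in Z(f_0)^\perp$ and $h^1$ in a fixed finite-dimensional complement. Since $\phi(f_0-h^0)=0$, convexity gives $\phi(f_0+h^1/2)\le\phi(f_0+h)/2$. Every limit point of $f_0+h^1/2$ therefore lies in $\K_{f_0}$, where $v$ vanishes. As $v(f_0)=v(h^0)=0$, the claim follows.

Consequently $\sup_h\{\sigma v(h)-\phi(f_0+h)\}=o(\sigma)$ as $\sigma\downarrow0$. Apply Lemma~\ref{lem:standard}(c) on $N^\perp$, and pass to $E$ by the Hahn--Banach theorem and Lemma~\ref{lem:standard}(b). We obtain points $f_\sigma\to f_0$ in $N^\perp$ and subgradients $-D\in\partial\phi(f_\sigma)$ with
\[
\|D+\sigma v+z_0\|=o(\sigma)\quad\text{for some }z_0=z_0(\sigma)\in N.
\]
By homogeneity, $\phi'=\phi+D$ is nonnegative on $E_+$ and vanishes at $f_\sigma$. Moreover,
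\[
\phi(f_\sigma)+\phi'(f_0)=D(f_0-f_\sigma)=o(\sigma).
\]
Fix $\sigma$ so small that $f_\sigma\in\mathcal{U}$ and both $o(\sigma)$ terms are less than $\theta\sigma$.

\emph{Step 3: The sides cannot move.} Take $f\in\mathcal{A}$ near $f_0$ and $f'\in\mathcal{A}$ near $f_\sigma$, so that $\phi$ and $\phi'$ are less than $\theta\sigma$ at both points. Lemma~\ref{lem:positive} at $f$ and at $f'$ gives
\[
D=z+\pi'-\pi=\tilde z+\tilde\pi'-\tilde\pi,\qquad z\in Z(f),\quad\tilde z\in Z(f').
\]
Thus $\tilde z-z\ge-\pi-\tilde\pi'$, and the negative part of $\tilde z-z$ has norm at most $2\phi(f)+2\phi'(f')$.

By (ii), the element $z+z_0+\sigma w_k(R_f)$ of $Z(f)$ has norm at most $6\theta\sigma$. By (i), its $L^\infty$ norm is at most $\sigma/4$. The same holds at $f'$, so
\[
\tilde z-z\le\sigma\{w_k(R_f)-w_k(R_{f'})\}+\sigma/2\quad\text{almost everywhere}.
\]
By \eqref{eq:signs} and (iii), the right side is $-\sigma/2$ on a set of measure at least $\gamma^{p-1}|I_k(f)\triangle I_k(f')|$. Therefore
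\[
|I_k(f)\triangle I_k(f')|\le C\{\phi(f)+\phi'(f')\},
\]
with $C$ independent of $f$ and $f'$. Apply this also with $f_0$ in place of $f$, use the triangle inequality, and let $f'\to f_\sigma$. We obtain $|I_k(f)\triangle I_k(f_0)|\le C\phi(f)$.

This holds for each $k$, so for $f\in\mathcal{A}$ near $f_0$,
\[
|\ip{V(R_{f_0})}{f}|=|\ip{V(R_{f_0})-V(R_f)}{f}|\le C'\phi(f).
\]
By continuity, the left side is at most $C'\phi(f)$ for all $f\in N^\perp$ near $f_0$. By (i), $\phi$ has derivative zero along $N^\perp$ at its minimizer $f_0$. Hence $V(R_{f_0})$ vanishes on $N^\perp$. Its components then lie in $N$, a contradiction.
\end{proof}

To prove the theorem, start with $N=\{0\}$, which is unsolved, and a small ball $\mathcal{O}$ about the constant $1$. Answer each stage by Lemma~\ref{lem:stage}. After the $i$th answer, shrink $\mathcal{O}'$ to a ball of radius at most $2^{-i}$ whose closure lies in $\mathcal{O}'$. If the procedure never stopped, these nested balls would have a common point, on which the procedure has an infinite run. So it stops, at some position $(N,\mathcal{O})$ and with some output $R$. This run is valid for every $f\in\mathcal{O}$. Since $N$ is unsolved, $\ip{V(R)}{f}\ne0$ for some $f\in\mathcal{O}$. \qed

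\subsection*{The proof of Theorem~\ref{thm:upper}}

The overall miscoverage of $R_{t(\beta)}$ is nondecreasing in $\beta$, and it is $p$-Lipschitz by the union bound. It is $0$ at $\beta=0$ and at least $\alpha$ at $\beta=\alpha$. So $[\beta_-,\beta_+]$ always contains the level at which it equals $\alpha$. After $m$ rounds this interval has length $\alpha2^{-m}$, and the last fitted level is one of its endpoints. Each round has dimension $p+1$, and each fitted hyperrectangle is balanced. \qed

\subsection*{The proof of Theorem~\ref{thm:lower}}

We need two more lemmas. The norm $|\cdot|$ on $\R^p$ is Euclidean.

\begin{lemma}\label{lem:chain}
Fix bases $\mathcal{E}_1,\ldots,\mathcal{E}_p$ of $\R^p$ consisting of unit vectors. There is $c_0\in(0,1]$, depending only on them, with the following property. Let $\psi:\R^p\to[0,\infty]$ be convex and lower semicontinuous with bounded domain. Suppose that $\psi(0)=0$ and $\max\{|\zeta|:\psi(\zeta)\le1\}=1$. Then there are an index $k$, points $\zeta,\zeta'$ of norm at most $1$, and subgradients $q\in\partial\psi(\zeta)$, $q'\in\partial\psi(\zeta')$ of norm at most $2$, such that $q'-q$ is a multiple of a vector in $\mathcal{E}_k$ and
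\[
|q'-q|\ge c_0,\qquad|\zeta'_k-\zeta_k|\ge c_0.
\]
\end{lemma}

\begin{proof}
Say that $\zeta$ is a \emph{solution for $q$} if it minimizes $\psi(\zeta)-q\cdot\zeta$, that is, if $q\in\partial\psi(\zeta)$. Convexity gives $\psi(\zeta)\ge|\zeta|$ when $|\zeta|>1$. So every $q$ with $|q|<1$ has a solution of norm at most $1$.

For any $q$, minimize $\psi(\zeta)-q\cdot\zeta$ over $|\zeta|\le1/4$. An interior minimizer is a solution for $q$. At a boundary minimizer, $q-\lambda\zeta\in\partial\psi(\zeta)$ for some $\lambda\ge0$. Since $0\in\partial\psi(0)$, we have $(q-\lambda\zeta)\cdot\zeta\ge0$, and so $|q-\lambda\zeta|\le|q|$.

Take $\zeta^*$ with $|\zeta^*|=1$ and $\psi(\zeta^*)\le1$. Every solution for $2\zeta^*$ has norm at least $1/2$, so the boundary case occurs for $q=2\zeta^*$. Hence, among the subgradients at points of norm $1/4$, there is one of least norm, say $q^0\in\partial\psi(\zeta^0)$, and $|q^0|\le2$. It follows that every $q$ with $|q|<\max\{1,|q^0|\}$ has a solution of norm at most $1$.

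Choose $k$ with $|\zeta^0_k|\ge1/(4\sqrt p)$. We join $q^0$ to $0$ by steps along $\mathcal{E}_k$. There is $\gamma>0$ such that each $q$ has a vector $e\in\pm\mathcal{E}_k$ with $e\cdot q\le-\gamma|q|$. There is also $s>0$ such that the coordinates $a_e$ in $\mathcal{E}_k$ of any $q$ with $|q|\le s$ satisfy $\sum_e|a_e|\le1/4$. While $|q|>s$, replace $q$ by $q+\gamma se$, which lowers $|q|^2$ by at least $\gamma^2s^2$. Then remove each coordinate in turn by the two steps $e/2$ and $-(1/2+a_e)e$.

The number of steps is bounded, and their lengths are bounded below, in terms of the bases alone. Every point after $q^0$ has norm less than $\max\{1,|q^0|\}$. Assign to each point a solution of norm at most $1$, beginning with $\zeta^0$ and ending with $0$. Some step changes the $k$th coordinate of the solution by at least a constant.
\end{proof}

The next proof is the determinant argument of the elliptical potential lemma; see, for example, \citet{abbasi}.

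\begin{lemma}\label{lem:count}
Let $z_1,\ldots,z_m$ be signed measures on a finite set, with norms at most $M$, that span a space of dimension at most $d'$. Let $T_1,\ldots,T_m$ be disjoint sets and $c>0$, and suppose that
\[
|z_i|(T_i)\ge c\Big\{1+|z_i|\Big(\bigcup_{l>i}T_l\Big)\Big\}\quad\text{for all }i.
\]
Then $(1+c^2)^m\le(1+M^2)^{d'}$.
\end{lemma}

\begin{proof}
Let $h_i$ be the sign of $z_i$ on $T_i$, and zero elsewhere. On the span, define
\[
\Gamma_i(z)=\sum_{l\ge i}z(h_l)^2+M^{-2}\sum_{l=1}^mz(h_l)^2,\qquad i=1,\ldots,m+1.
\]
These quadratic forms have a common kernel and are positive definite on the quotient by it. We have $\Gamma_i\ge\Gamma_{i+1}$. Also, $\Gamma_{i+1}(z_i)\le|z_i|(\bigcup_{l>i}T_l)^2+1\le z_i(h_i)^2/c^2$, so $\Gamma_i(z_i)\ge(1+c^2)\Gamma_{i+1}(z_i)>0$. Hence $\det\Gamma_i\ge(1+c^2)\det\Gamma_{i+1}$. The result follows from $\Gamma_1=(1+M^2)\Gamma_{m+1}$.
\end{proof}

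We now prove the theorem. The positive constants $c$ and $C$ depend only on $p$ and $\alpha$ and may change between uses. Let $n$ be a sufficiently large integer and put $\Delta_i=n^{-2i}$. Let $E$ be the space of step functions on a grid of mesh $\Delta_n/n$. We describe an adversary who either forces an error of at least $c\Delta_n$ or completes $n$ rounds. We then show that completing $n$ rounds implies $n\le Cd\log n$.

\emph{Step 1: Linearization.} For densities between $1/2$ and $2$ and all $t\in[0,1]^p$,
\begin{equation}\label{eq:stable}
|t-\tau(f)|\le C\,\err(R_t,f).
\end{equation}
To see this, suppose that a marginal miscoverage of $R_t$ differs from that of $R_{\tau(f)}$ by $\lambda>2\err(R_t,f)$. Then all of them differ by at least $\lambda/2$ in the same direction. The two hyperrectangles are nested, and $\tau_j(f)\ge(1-\alpha)/2$ for all $j$, so their probabilities differ by at least $c\lambda$. Thus $\lambda\le C\err(R_t,f)$, which gives \eqref{eq:stable}.

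Let $a=(1-\alpha)^{1/p}$, so that $\tau(1)=(a,\ldots,a)$. Let $J$ be the derivative of $t\mapsto\ip{V(t)}{1}$ at this point. It sends $s$ to $(a^{p-1}\sum_js_j,\,s_2-s_1,\ldots,s_p-s_1)$, so it is invertible. For each $k$, choose a basis $\mathcal{E}_k$ of unit vectors $e$ such that $J^{-\top}e$ is $k$-opposing. Let $c_0$ be given by Lemma~\ref{lem:chain}.

Put $\Q=\{f\in E:\|f-1\|_\infty\le\rho\}$. By \eqref{eq:stable}, $\tau(f)=\tau(1)+O(\rho)$ on $\Q$. The $L^1$ distance between $V(t)$ and $V(t')$ is at most $C|t-t'|$. Hence, for $f\in\Q$ and $t,t'\in\tau(\Q)$,
\[
\ip{V(t')-V(t)}{f}=J(t'-t)+O(\rho|t'-t|).
\]
Fix $\rho=\rho(p,\alpha)\le1/3$ so small that all coordinates of $\tau(\Q)$ lie in $(a/2,(1+a)/2)$ and, for all $f,f^\circ\in\Q$,
\begin{equation}\label{eq:linear}
|\tau(f)-\tau(f^\circ)-x(f)|\le\frac{c_0}{4}|x(f)|,\qquad\text{where }x(f)=-J^{-1}\ip{V(\tau(f^\circ))}{f}.
\end{equation}
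The map $x$ is linear and $x(f^\circ)=0$. In particular, $\tau$ is continuous on $\Q$.

\emph{Step 2: The state of the adversary.} At any time, let $\K$ be the set of $f\in E_+$ for which all reports given so far are minimizers. It is a convex cone, closed in $E_+$. Let $B$ be the Bayes risk of the current, unanswered stage. For $f\in\K$, let $Z(f)$ be spanned by certificates at $f$ for the current and all earlier stages, so $\dim Z(f)\le d$.

We have $Z(f)^\perp\cap E_+\subset\K$. Indeed, the excess expected loss of an earlier report is linear and nonnegative on $Z(f)^\perp\cap E_+$. It vanishes at the relative interior point $f$, so it vanishes throughout.

Call a nonnegative function on $\K$ a \emph{regret} if it is a linear functional minus a nonnegative multiple of $B$. Regrets are convex and positively homogeneous, and they are linear on each $Z(f)^\perp\cap E_+$. A regret remains one after the stage is answered, because $B$ is linear on the new $\K$.

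For a continuous convex $\Psi\ge0$ on the compact set $\K\cap\Q$, call $\{\Psi\le\min\Psi+1\}$ its \emph{section}. Let $W(\Psi)$ be the diameter of the image of the section under $\tau$. For $M\ge1$,
\begin{equation}\label{eq:width}
\Psi(f)\le M\text{ and }\Psi(g)\le M\quad\Longrightarrow\quad|\tau(f)-\tau(g)|\le8M\,W(\Psi).
\end{equation}
This follows from \eqref{eq:linear} with $f^\circ$ a minimizer of $\Psi$, since $f^\circ+(f-f^\circ)/M$ and $f^\circ+(g-f^\circ)/M$ belong to the section.

Let $\Lambda=20n/\rho$. After round $i$, the adversary holds a regret $\Phi_i$ and points $f_i,g_i\in\K\cap\Q$. With $\Psi_i(f)=\Phi_i(f)+\Lambda\|f-1\|_\infty$, they satisfy
\begin{equation}\label{eq:invariant}
\Psi_i(f_i)\le10i,\qquad\Psi_i(g_i)\le Cn,\qquad|\tau(f_i)-\tau(g_i)|\ge c\Delta_i.
\end{equation}
Initially $\K=E_+$, $\Phi_0=0$ and $f_0=1$. The function $g_0$ is $1+\rho$ on the cells inside $[0,a/2]^p$ and $1$ elsewhere. Then \eqref{eq:invariant} holds by \eqref{eq:linear}. Steps 3--5 describe round $i$, for $1\le i\le n$.

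\emph{Step 3: Choosing the scale.} By \eqref{eq:width} and \eqref{eq:invariant}, $W(\Psi_{i-1})\ge c\Delta_{i-1}/n\ge\Delta_i$. Let $r$ be a minimizer of the current loss for $f_{i-1}$, and put
\[
\Psi^\kappa(f)=\Psi_{i-1}(f)+\kappa\{\ip{L(r,\cdot)}{f}-B(f)\},\qquad\kappa\ge0.
\]
The function $W(\Psi^\kappa)$ is continuous in $\kappa$. Indeed, if two convex functions differ by at most $\epsilon$, a point in the section of one enters the section of the other when moved a fraction $2\epsilon$ of the way to a minimizer of the other.

Suppose that no $\kappa$ gives $W(\Psi^\kappa)=\Delta_i$. Then $W(\Psi^\kappa)>\Delta_i$ for all $\kappa$. The adversary answers $r$, which replaces $\K$ by a cone $\K'$ that still contains $f_{i-1}$. Since $\min\Psi^\kappa\le\min_{\K'\cap\Q}\Psi_{i-1}$, all limit points of the sections as $\kappa\to\infty$ lie in the section of $\Psi_{i-1}$ on $\K'\cap\Q$. So $W(\Psi_{i-1})\ge\Delta_i$ still holds, and the adversary repeats this choice at the next stage.

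If the procedure stops, two densities consistent with all reports have values of $\tau$ at least $\Delta_i$ apart. By \eqref{eq:stable}, the output has error at least $c\Delta_n$ for one of them. Otherwise, the adversary reaches a stage and a $\kappa$ with $W(\Psi^\kappa)=\Delta_i$, and continues without answering.

\emph{Step 4: Two tilted minimizers.} Let $f^\circ$ minimize $\Psi^\kappa$, put $t^\circ=\tau(f^\circ)$, and define $x$ as in \eqref{eq:linear}. Let $\Delta$ be the maximum of $|x|$ on the section, so $\Delta_i/4\le\Delta\le2\Delta_i$. Put $\xi=x/\Delta$, and apply Lemma~\ref{lem:chain} to
\[
\psi(\zeta)=\min\{\Psi^\kappa(f)-\Psi^\kappa(f^\circ):f\in\K\cap\Q,\ \xi(f)=\zeta\},
\]
where the minimum of the empty set is $\infty$. We obtain $k,q,q',\zeta,\zeta'$, and minimizers $f$ of $\Psi^\kappa-q\cdot\xi$ and $f'$ of $\Psi^\kappa-q'\cdot\xi$, with $\xi(f)=\zeta$ and $\xi(f')=\zeta'$. Since $\min\Psi^\kappa\le\Psi^\kappa(f_{i-1})\le10(i-1)$,
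\begin{equation}\label{eq:height}
\Psi^\kappa(f)\le10i-8,\qquad\Psi^\kappa(f')\le10i-8.
\end{equation}
So $f$ and $f'$ are within $\rho/2$ of $1$. By convexity, they minimize their tilted functions over all of $\K$.

By Lemma~\ref{lem:standard}(b), there is a subgradient $\nu$ of $\Lambda\|\cdot-1\|_\infty$ at $f$ such that $f$ minimizes
\[
\phi=\Phi_{i-1}+\kappa\{\ip{L(r,\cdot)}{\cdot}-B\}-q\cdot\xi+\nu
\]
over $\K$. By homogeneity the minimum is zero. Thus $\phi$ is a regret, $\phi(f)=0$, and $\|\nu\|\le\Lambda$. Define $\nu'$ and $\phi'$ in the same way from $q'$ and $f'$. Their difference is the linear functional
\[
D=\phi'-\phi=w(t^\circ)+\nu'-\nu,\qquad\text{where }w(\cdot)=\{J^{-\top}(q'-q)\}\cdot V(\cdot)/\Delta.
\]
Subgradients are monotone, so $(\nu'-\nu)(f'-f)\ge0$ and
\begin{equation}\label{eq:gap}
\phi'(f)+\phi(f')=D(f-f')\le(q'-q)\cdot(\zeta'-\zeta)\le8.
\end{equation}

\emph{Step 5: Choosing one of them.} Let $t=\tau(f)$, $t'=\tau(f')$ and $\delta=|t_k-t_k'|$. By \eqref{eq:linear}, both points are within $2\Delta$ of $t^\circ$, and $\delta\ge c_0\Delta/2$. Define
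\[
\mu=D-w(t),\qquad\mu'=-D+w(t').
\]
Exchanging the primed and unprimed objects reverses the signs of $D$ and $w$, and so exchanges $\mu$ and $\mu'$. Both have norm at most $2\Lambda+C$, while $\mu+\mu'=w(t')-w(t)$ has norm at most $C$.

Consider outcomes $y$ with $y_k$ in the open middle third of the interval between $t_k$ and $t_k'$. By \eqref{eq:signs} and the choice of $\mathcal{E}_k$, the function $w(t')-w(t)$ has one sign when all other coordinates are below $a/2$. It has the opposite sign when they are all above $(1+a)/2$. In both regions its absolute value is at least $c/\Delta$. The union $A$ of the cells inside the negative region therefore satisfies
\[
(\mu+\mu')(A)\le-2c_1
\]
for a constant $c_1=c_1(p,\alpha)\in(0,1]$. Define
\[
U=\{|y_k-t_k|\le\delta/3\},\qquad U'=\{|y_k-t'_k|\le\delta/3\},\qquad T=\{\delta/3<|y_k-t_k|\le2\delta\}.
\]
Then $A\cup U'\subset T$. We claim that, after possibly exchanging the primed and unprimed objects,
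\begin{equation}\label{eq:use}
|z|(T)\ge c\{1+|z|(U)\}
\end{equation}
for every functional $z=\mu-\pi'+e$ with $\pi'\ge0$, $\|\pi'\|\le40$ and $\|e\|\le c_1/2$.

To prove this, fix a constant $C_1\ge41+\|\mu+\mu'\|$, and let $H=\max\{|\mu|(U),|\mu'|(U')\}$. For either labeling, $|z|(U)\le H+C_1$. If $H\ge2C_1+2$, label the points so that $|\mu'|(U')=H$. Then $|z|(T)\ge|z|(U')\ge H-C_1\ge1+H/2$. If $H<2C_1+2$, label them so that $\mu(A)\le-c_1$. Since $\pi'\ge0$, we have $z(A)\le-c_1/2$, so $|z|(T)\ge c_1/2$. In both cases \eqref{eq:use} follows.

With this labeling, the adversary ends the round by setting
\[
f_i=f,\qquad g_i=f',\qquad\Phi_i=\Phi_{i-1}+\frac{200}{c_1}\phi+\phi'.
\]
Then \eqref{eq:invariant} follows from \eqref{eq:height}, \eqref{eq:gap} and $\delta\ge c_0\Delta/2$, with constants independent of $i$. Also, \eqref{eq:width} applied to $\Psi^\kappa$ gives $|\tau(f_i)-\tau(f_{i-1})|\le80n\Delta_i$. Summing over later rounds,
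\begin{equation}\label{eq:drift}
|\tau(f_l)-\tau(f_i)|\le C\Delta_i/n\qquad\text{for }l>i.
\end{equation}

\emph{Step 6: Counting.} Suppose that all $n$ rounds are completed, and attach the subscript $i$ to the objects of round $i$. Since $\Phi_n(f_n)\le10n$, at least half of the rounds satisfy
\[
\frac{200}{c_1}\phi_i(f_n)+\phi_i'(f_n)\le20.
\]
At least $n/(2p)$ of these share the same index $k$. We keep only those rounds.

For each kept round, Lemma~\ref{lem:positive} at $f_n$ gives $D_i-\pi'+\pi\in Z(f_n)$, with $\pi,\pi'\ge0$, $\|\pi'\|\le40$ and $\|\pi\|\le c_1/5$. Consider
\[
z_i=D_i-\pi'+\pi-w_i(\tau(f_n))=\mu_i-\pi'+\big\{\pi+w_i(\tau(f_i))-w_i(\tau(f_n))\big\}.
\]
All the $z_i$ belong to the span of $Z(f_n)$ and the components of $V(\tau(f_n))$, which has dimension at most $d+p$. By \eqref{eq:drift}, the term in braces has norm at most $c_1/5+C/n\le c_1/2$. So $z_i$ satisfies \eqref{eq:use} for $T_i$ and $U_i$, and $\|z_i\|\le3\Lambda$.

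For kept rounds $l>i$, we have $T_l\subset U_i$, by \eqref{eq:drift} and $c\Delta_i\le\delta_i\le C\Delta_i$. In particular, the sets $T_i$ are disjoint. Lemma~\ref{lem:count} now gives
\[
(1+c^2)^{n/(2p)}\le(1+9\Lambda^2)^{d+p},
\]
and hence $n\le Cd\log n$. This is false for $n=\lceil C_2d\log(2d)\rceil$ when $C_2=C_2(p,\alpha)$ is large enough. For that $n$, the procedure must stop during Step 3 of some round. Its error on a normalized element of $\Q$, which lies between $1/2$ and $2$, is then at least
\[
c\Delta_n=cn^{-2n}\ge\exp\{-Cd\log^2(2d)\}.
\]
This proves the theorem. \qed

\end{document}
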